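\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}

\title{\textbf{Linear Convergence Suffices for Adaptive Sample Size Quasi-Newton Methods: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper, we give a short proof of the main theorem of Jin and Mokhtari on the adaptive sample size quasi-Newton method (AdaQN): if the initial sample is large enough, three BFGS steps restore statistical accuracy each time the sample is doubled. The original argument relies on a non-asymptotic superlinear rate for BFGS. We replace that theory by one matrix identity and reduce the theorem to a scalar recursion. The required initial sample size drops from order $\max\{d,\kappa^2 s\log d\}$ to order $\kappa\log(2d)$, where $d$ is the dimension, $\kappa$ is the condition number and $s\in[1,d]$. The original proof sets aside an event of small probability that its statement does not mention. We make such an event part of the statement, and show by example that the theorem is false without it.
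\end{abstract}

\section{Introduction}

In empirical risk minimization (ERM), the average loss over $N$ samples stands in for an expected loss that cannot be evaluated. The two differ by a statistical error, so an ERM problem only has to be solved up to that error. Adaptive sample size methods \cite{daneshmand,adanewton} take advantage of this. They solve a sequence of problems on geometrically growing samples, each to its own statistical accuracy, and start each problem from the solution of the last. With a first-order solver, the number of steps per stage depends on the condition number $\kappa$ \cite{firstorder}. Ada Newton \cite{adanewton} takes one step per stage, but forms and inverts a new Hessian every time.

The AdaQN method of Jin and Mokhtari \cite{adaqn} inverts a single Hessian, built from the first $m_0$ samples, and then runs BFGS with unit step size. Their main theorem says that three steps per stage are enough, which gives a total of $6N$ gradient evaluations. Its proof, the only one we know of, imports the superlinear rate of \cite{superlinear}. That rate comes from a potential function argument in the Frobenius norm. Its hypotheses must therefore be checked in this norm, around a different random minimizer at each stage.

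In this paper, we prove the theorem without superlinear convergence. A BFGS update cannot increase the relative spectral error with respect to the average Hessian along the step. Since AdaQN resets its matrix at every stage, only two updates ever have to be controlled, and each step shrinks the error by a fixed factor. We also compare all iterates with the minimizer of the expected risk, which is not random. The result is one inequality, \eqref{eq:recursion}, which both keeps the iterates near that minimizer and, after taking expectations, gives their statistical accuracy. We quote only two standard facts: the matrix Chernoff bound and the stability of the Hessian of a self-concordant function. Table~\ref{tab} compares the two proofs.

One point in the statement of \cite{adaqn} needs correcting. Accuracy is defined there in expectation. However, the proof of its Proposition~4 discards an event of probability up to $1/150$, and the local rate is then applied as if its hypotheses always held. We show in Proposition~\ref{prop:trap} that the unconditional statement is false, however large $m_0$ is. We therefore prove the bound in expectation conditionally on one event of probability at least $1-\delta$, common to all stages. The assumptions, the accuracy, the number of steps and the cost are those of \cite{adaqn}.

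Several ideas in the proof come from earlier work. The spectral property of the update is due to Fletcher \cite{fletcher}. We use it in the form of Rodomanov and Nesterov \cite[Lemma~2.1]{rn}, and our derivation is the dual of their argument for DFP. Deducing linear convergence from bounded deterioration of the matrices goes back to Broyden, Dennis and Mor\'e \cite{bdm}. Roosta-Khorasani and Mahoney \cite{ssn} obtain problem-independent local rates from subsampled Hessians, and the discussion in \cite{adaqn} itself suggests that methods with such a rate could be used in the adaptive scheme. Concentrating the Hessian at the population minimizer and then localizing by self-concordance is the approach of Ostrovskii and Bach \cite{ob}. Our contribution is the short proof assembled from these ideas, together with the counterexample.

\begin{table}[t]
\centering
\caption{The two analyses of AdaQN, for a fixed exceptional probability and $V_n=\mathcal{O}(1/n)$.}
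\label{tab}
\vspace{2mm}
\begin{tabular}{|c|c|c|c|}
\hline
Analysis & property of BFGS & Hessian error & initial sample size\\
\hline\hline
\cite{adaqn} & superlinear rate & Frobenius norm & $\Omega(\max\{d,\kappa^2s\log d\})$\\
\hline
This paper & identity \eqref{eq:fixed} & spectral norm & $\Omega(\kappa\log(2d))$\\
\hline
\end{tabular}
\end{table}

\section{Problem formulation}

Let $z_1,\dots,z_N$ be independent copies of a random variable $Z$, and let $f(w;z)$ be a loss with $w\in\mathbb{R}^d$. The expected and empirical risks
\[
R(w)=\E[f(w;Z)],\qquad R_n(w)=\frac1n\sum_{i=1}^n f(w;z_i)
\]
have minimizers $w^*$ and $w_n^*$. We write
\[
\Delta_n(w):=R_n(w)-R_n(w_n^*)\ge0 .
\]
Fix an initial sample size $m_0<N$. The following hypotheses are taken from \cite{adaqn}, where the third is a standing assumption of Section~2.

\begin{assumption}\label{as:1}
There are $0<\mu\le L$ with $\mu I\preceq\nabla^2f(w;z)\preceq LI$ for all $w$ and $z$. We set $\kappa=L/\mu$.
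\end{assumption}

\begin{assumption}\label{as:2}
Every $F=f(\cdot\,;z)$ is self-concordant, that is, $F$ is $C^3$ and $|D^3F(w)[h,h,h]|\le2(h^\top\nabla^2F(w)h)^{3/2}$ for all $w$ and $h$.
\end{assumption}

\begin{assumption}\label{as:3}
For some $c>0$, we have $\E|R_n(w_n^*)-R(w^*)|\le V_n:=c/n$ whenever $m_0\le n\le N$.
\end{assumption}

A random point $w$ is within the \emph{statistical accuracy} of $R_n$ if $\E[\Delta_n(w)]\le V_n$. Since $w^*$ is deterministic, $\E[R_n(w^*)]=R(w^*)$. Hence $w^*$ is such a point:
\begin{equation}\label{eq:star}
\E[\Delta_n(w^*)]=\E[R(w^*)-R_n(w_n^*)]\le V_n .
\end{equation}
This is the only use we make of Assumption~\ref{as:3}.

\paragraph{Matrix notation} Norms are Euclidean for vectors and spectral for matrices. For positive semidefinite $X,Y$ and $a\ge0$, we write
\[
X\approx_a Y\qquad\text{if}\qquad e^{-a}Y\preceq X\preceq e^aY .
\]
This relation is symmetric, and $X\approx_aY\approx_bW$ implies $X\approx_{a+b}W$. It is preserved by averaging, by inverting positive definite matrices, by a congruence $X\mapsto Q^\top XQ$, and by adding the same positive semidefinite matrix to both sides. If $X\approx_aI$, then $\|X\|\le e^a$ and $\|I-X\|\le e^a-1$. Throughout, $\epsilon:=1/40$.

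\paragraph{Computational cost notation} We keep the accounting of \cite{adaqn}. A gradient and a Hessian of one loss cost $\tau_{grad}$ and $\tau_{Hess}$, and a matrix inversion costs $\tau_{inv}$. The matrix-vector work of one iteration is charged as $\tau_{prod}$.

\section{Algorithm}

\paragraph{Quasi-Newton methods} For an objective $F$, BFGS with unit step size computes
\begin{equation}\label{eq:bfgs}
x_{k+1}=x_k-H_k\nabla F(x_k),\qquad
H_{k+1}=Q_k^\top H_kQ_k+\frac{s_ks_k^\top}{s_k^\top y_k},\qquad
Q_k=I-\frac{y_ks_k^\top}{s_k^\top y_k},
\end{equation}
with $s_k=x_{k+1}-x_k$ and $y_k=\nabla F(x_{k+1})-\nabla F(x_k)$. If $s_k=0$, the minimizer has been reached and we put $H_{k+1}=H_k$.

\paragraph{Adaptive sample size quasi-Newton algorithm (AdaQN)} Algorithm~\ref{alg} restates the method of \cite{adaqn}. Let $\cN=\{m_0,2m_0,\dots,2^{q-1}m_0,N\}$ be the set of sample sizes it visits, where $q=\lceil\log_2(N/m_0)\rceil$.

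\begin{algorithm}[h]
\caption{AdaQN \cite{adaqn}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a point $w_{m_0}$ with $\E[\Delta_{m_0}(w_{m_0})]\le V_{m_0}$
\STATE $\bar H\leftarrow\nabla^2R_{m_0}(w_{m_0})^{-1}$ and $m\leftarrow m_0$
\WHILE{$m<N$}
\STATE $n\leftarrow\min\{2m,N\}$
\STATE run $t_n$ steps of \eqref{eq:bfgs} on $F=R_n$, from $x_0=w_m$ and $H_0=\bar H$
\STATE $w_n\leftarrow x_{t_n}$ and $m\leftarrow n$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

The theorem follows from three propositions, all proved in Appendix~\ref{sec:proofs}. The first contains everything we need about BFGS.

\begin{proposition}\label{prop:bfgs}
Let $F$ be a $C^2$ function with minimizer $x^*$. Suppose that $H_0\approx_\epsilon I$, and that $\nabla^2F(x)\approx_\epsilon I$ whenever $\|x-x^*\|\le\|x_0-x^*\|$. Then the iterates \eqref{eq:bfgs} satisfy
\[
\|x_{k+1}-x^*\|\le\tfrac16\|x_k-x^*\|,\qquad k=0,1,2 .
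\]
\end{proposition}

Next we describe the samples for which this applies at every stage. Let $A=\E[\nabla^2f(w^*;Z)]$ and $\eta=10^{-7}/\kappa$. Let $\cG$ be the event that
\begin{equation}\label{eq:good}
\Delta_{m_0}(w_{m_0})\le\eta,\qquad
\Delta_n(w^*)\le\eta,\qquad
0.99A\preceq\nabla^2R_n(w^*)\preceq1.01A\qquad\text{for all }n\in\cN .
\end{equation}
These conditions involve only the input $w_{m_0}$ and the fixed point $w^*$.

\begin{proposition}\label{prop:rec}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, and let $t_n\in\{1,2,3\}$ at every stage. On $\cG$, any two consecutive sizes $m<n$ in $\cN$ satisfy
\begin{equation}\label{eq:recursion}
\Delta_n(w_n)\le\tfrac16\bigl[\Delta_m(w_m)+\Delta_m(w^*)+\Delta_n(w^*)\bigr].
\end{equation}
\end{proposition}

The size of the initial sample is needed only to make $\cG$ likely.

\begin{proposition}\label{prop:prob}
Let Assumptions~\ref{as:1} and~\ref{as:3} hold, and let $\delta\in(0,1)$. Then $\Prob(\cG)\ge1-\delta$ provided that
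\begin{equation}\label{eq:m0}
m_0\ge\kappa\,\max\Bigl\{6\cdot10^7\,\frac c\delta,\ \ 3\cdot10^4\ln\frac{8d}\delta\Bigr\}.
\end{equation}
\end{proposition}

Taking expectations in \eqref{eq:recursion} now gives the main result.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $0<\delta\le1/6$, and let $m_0$ satisfy \eqref{eq:m0}. Run AdaQN with $t_n=3$, or with any $t_n\in\{1,2,3\}$. Then $\Prob(\cG)\ge1-\delta$ and
\begin{equation}\label{eq:main}
\E\bigl[R_n(w_n)-R_n(w_n^*)\,\big|\,\cG\bigr]\le V_n\qquad\text{for every }n\in\cN .
\end{equation}
If $N/m_0$ is a power of two, the total cost is at most
\begin{equation}\label{eq:cost}
\tau_{inv}+m_0\tau_{Hess}+6N\tau_{grad}+3\bigl(1+\log_2(N/m_0)\bigr)\tau_{prod}.
\end{equation}
If all $t_n\le2$, this cost bound holds for every $N$.
\end{theorem}

\begin{remark}\normalfont
Theorem~1 of \cite{adaqn} assumes $m_0=\Omega(\max\{d,\kappa^2s\log d\})$. Here $s\in[1,d]$ compares the Frobenius and spectral norms of the Hessian sampling error, $c$ is treated as a constant, and we read $\log d$ as $\log(2d)$ to include $d=1$. For $\delta=1/150$, or any other fixed $\delta$, condition \eqref{eq:m0} is $m_0=\Omega(\kappa\log(2d))$, which is weaker. Keeping track of $c$ does not change this, since the proof of Proposition~3 in \cite{adaqn} also needs $m_0=\Omega(\kappa c)$. The gain applies to the extent that Assumption~\ref{as:3} holds for the smaller samples. The cost computation in \cite{adaqn} likewise takes $N/m_0$ to be a power of two.
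\end{remark}

For a fixed problem and large $m_0$, condition \eqref{eq:m0} allows $\delta=\mathcal{O}(1/m_0)$, uniformly in $N$. The last proposition shows that the conditioning in \eqref{eq:main} cannot be dropped, and that this order of $\delta$ is the best possible. It plays no part in the proof of Theorem~\ref{thm}.

\begin{proposition}\label{prop:trap}
In every dimension there is a loss and a distribution satisfying Assumptions~\ref{as:1}--\ref{as:3}, for all $m_0$ and $N$, on which AdaQN with $t_n=3$ behaves as follows. Let $m_0\ge1$ be arbitrary and let $N=2^qm_0$.
\begin{enumerate}
\item[(i)] If $w_{m_0}=w_{m_0}^*$, then $\E[\Delta_N(w_N)]>V_N$ for all large $N$.
\item[(ii)] There is an input with $\E[\Delta_{m_0}(w_{m_0})]\le V_{m_0}$ such that, whenever $N>64\kappa m_0$, we have $\E[\Delta_N(w_N)\mid\mathcal{E}]>V_N$ for every event $\mathcal{E}$ of probability at least $1-1/(16m_0)$.
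\end{enumerate}
\end{proposition}

\section{Discussion and future work}

We have derived the guarantee for AdaQN from a constant contraction factor per stage. The argument also covers DFP, whose update of $H_k^{-1}$ is the formula in \eqref{eq:bfgs} with $s_k$ and $y_k$ exchanged. Since $t_n=1$ is allowed, the guarantee is due to the initial Hessian, and the quasi-Newton updates only have to avoid spoiling it.

We have not optimized the constants. Neither proof explains the good behavior reported in \cite{adaqn} for small $m_0$, where the updates may be essential. It would also be useful to find a cheap safeguard that detects the exceptional event and yields an unconditional bound for a modified method.

\appendix
\section*{Appendix}

\section{Proof of propositions and the main theorem}\label{sec:proofs}

We first state the two published facts that we use.

\begin{lemma}[Matrix Chernoff bound {\cite[Theorem~1.1]{tropp}}]\label{lem:chernoff}
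Let $X_1,\dots,X_n$ be independent symmetric $d\times d$ matrices with $0\preceq X_i\preceq\kappa I$ and $\E[X_i]=I$. For $0<t<1$,
\[
\Prob\Bigl(\Bigl\|\frac1n\sum_{i=1}^nX_i-I\Bigr\|\ge t\Bigr)\le2d\,e^{-nt^2/(3\kappa)} .
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem~4.1.6]{nesterov}}]\label{lem:sc}
If $F$ is self-concordant on $\mathbb{R}^d$ and $\|\nabla^2F(x)^{1/2}(y-x)\|\le\rho<1$, then
\[
(1-\rho)^2\,\nabla^2F(x)\preceq\nabla^2F(y)\preceq(1-\rho)^{-2}\,\nabla^2F(x).
\]
\end{lemma}

\paragraph{Normalization} The change of variables $w\mapsto A^{1/2}w$ sends $s_k$, $y_k$ and $H_k$ to $A^{1/2}s_k$, $A^{-1/2}y_k$ and $A^{1/2}H_kA^{1/2}$. It maps runs of AdaQN to runs of AdaQN, and it preserves function values, self-concordance and the event $\cG$. Moreover, $A^{-1/2}\nabla^2f\,A^{-1/2}\preceq LA^{-1}\preceq\kappa I$. In the proofs of Propositions~\ref{prop:rec} and~\ref{prop:prob} we may therefore assume that
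\begin{equation}\label{eq:norm}
A=I,\qquad 0\prec\nabla^2f(w;z)\preceq\kappa I .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:bfgs}}

We use induction on $k\le2$. The hypothesis is that $x_k$ lies in the ball $\|x-x^*\|\le\|x_0-x^*\|$ and that $H_k\approx_{(2k+1)\epsilon}I$. It holds for $k=0$.

Let $G\approx_\epsilon I$ be the average of $\nabla^2F$ over the segment $[x^*,x_k]$. Then $x_{k+1}-x^*=(I-H_kG)(x_k-x^*)$, and
\[
\|I-H_kG\|\le\|I-H_k\|+\|H_k\|\,\|I-G\|\le(e^{5\epsilon}-1)+e^{5\epsilon}(e^\epsilon-1)=e^{0.15}-1<\tfrac16 .
\]
This proves the contraction at step $k$, and shows that $x_{k+1}$ lies in the ball.

If $s_k=0$, the matrix does not change. Otherwise let $J\approx_\epsilon I$ be the average of $\nabla^2F$ over $[x_k,x_{k+1}]$, so that $J^{-1}y_k=s_k$. Expanding the product gives
\begin{equation}\label{eq:fixed}
J^{-1}=Q_k^\top J^{-1}Q_k+\frac{s_ks_k^\top}{s_k^\top y_k}.
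\end{equation}
Thus the update in \eqref{eq:bfgs} fixes $J^{-1}$. It also preserves each relation $\approx_a$, being a congruence followed by the addition of a positive semidefinite matrix. From $H_k\approx_{(2k+2)\epsilon}J^{-1}$ we get $H_{k+1}\approx_{(2k+2)\epsilon}J^{-1}$, and so $H_{k+1}\approx_{(2k+3)\epsilon}I$. \qed

\subsection{Proof of Proposition~\ref{prop:rec}}

Assume that $\cG$ occurs. Let $\cB$ be the closed ball of radius $r=1/(200\sqrt\kappa)$ around $w^*$. By \eqref{eq:norm}, Lemma~\ref{lem:sc} applies to each $f(\cdot\,;z_i)$ with $x=w^*$, $y\in\cB$ and $\rho=1/200$. Average over $i$ and use \eqref{eq:good}. Since $0.99\cdot0.995^2>e^{-\epsilon}$ and $1.01\cdot0.995^{-2}<e^\epsilon$, we obtain
\begin{equation}\label{eq:hess}
\nabla^2R_n(w)\approx_\epsilon I\qquad\text{for all }w\in\cB,\ n\in\cN .
\end{equation}

We claim that, for all $w\in\mathbb{R}^d$ and $n\in\cN$,
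\begin{equation}\label{eq:loc}
\Delta_n(w)\le\eta\quad\Longrightarrow\quad\|w-w^*\|^2\le5\bigl[\Delta_n(w)+\Delta_n(w^*)\bigr]\le10\eta<(r/3)^2 .
\end{equation}
For $w\in\cB$, this follows from $4e^\epsilon\le5$ and strong convexity at the midpoint:
\[
0\le\Delta_n\Bigl(\frac{w+w^*}2\Bigr)\le\frac{\Delta_n(w)+\Delta_n(w^*)}2-\frac{e^{-\epsilon}}8\|w-w^*\|^2 .
\]
In particular, the convex set $\{\Delta_n\le\eta\}$ misses the boundary of $\cB$. It contains $w^*$, so it lies inside $\cB$. This proves \eqref{eq:loc}.

Applied to $w_{m_0}$, \eqref{eq:loc} and \eqref{eq:hess} give $\bar H\approx_\epsilon I$. Now let $m<n$ be consecutive sizes and suppose that $\Delta_m(w_m)\le\eta$, as is the case for $m=m_0$. Apply \eqref{eq:loc} to $w_m$ with $R_m$, and to $w_n^*$ with $R_n$. Both points are within $r/3$ of $w^*$, and
\[
\|w_m-w_n^*\|^2\le2\|w_m-w^*\|^2+2\|w_n^*-w^*\|^2\le10\bigl[\Delta_m(w_m)+\Delta_m(w^*)+\Delta_n(w^*)\bigr].
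\]
The ball of radius $\|w_m-w_n^*\|\le2r/3$ around $w_n^*$ lies in $\cB$. So Proposition~\ref{prop:bfgs} applies to $R_n$, and with \eqref{eq:hess} it gives
\[
\Delta_n(w_n)\le\frac{e^\epsilon}2\|w_n-w_n^*\|^2\le\frac{e^\epsilon}{72}\|w_m-w_n^*\|^2\le\frac1{60}\|w_m-w_n^*\|^2 .
\]
The last two displays yield \eqref{eq:recursion}. In turn, \eqref{eq:recursion} gives $\Delta_n(w_n)\le\eta/2$, so the argument repeats at the next stage. \qed

\subsection{Proof of Proposition~\ref{prop:prob}}

Note that $\sum_{n\in\cN}m_0/n\le\sum_{k=0}^{q-1}2^{-k}+2^{-(q-1)}=2$. By Markov's inequality, \eqref{eq:star} and the accuracy of the input, the probability that one of the bounds by $\eta$ in \eqref{eq:good} fails is at most
\[
\frac1\eta\Bigl(V_{m_0}+\sum_{n\in\cN}V_n\Bigr)\le\frac{3c}{\eta m_0}\le\frac\delta2 .
\]
Put $a=m_0/(3\cdot10^4\kappa)\ge\ln(8d/\delta)>1$, so that $e^{-au}\le e^{-a}/u$ for $u\ge1$. Apply Lemma~\ref{lem:chernoff} with $X_i=\nabla^2f(w^*;z_i)$ and $t=0.01$. The probability that one of the Hessian bounds in \eqref{eq:good} fails is at most
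\[
\sum_{n\in\cN}2d\,e^{-an/m_0}\le2d\,e^{-a}\sum_{n\in\cN}\frac{m_0}n\le4d\,e^{-a}\le\frac\delta2 .
\]
Adding the two bounds completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm}}

By Proposition~\ref{prop:prob}, $\Prob(\cG)\ge1-\delta\ge5/6$. Let $u_n=\E[\Delta_n(w_n)\mathbf{1}_{\cG}]$. We show by induction that $u_n\le\Prob(\cG)V_n$, which is \eqref{eq:main}, for each stage $n>m_0$. The input satisfies $u_{m_0}\le V_{m_0}$. If $m<n$ are consecutive and $u_m\le V_m$, then \eqref{eq:recursion}, \eqref{eq:star} and $V_m\le2V_n$ give
\[
u_n\le\tfrac16(V_m+V_m+V_n)\le\tfrac56V_n\le\Prob(\cG)V_n .
\]
This covers every point that the algorithm computes. At $n=m_0$ nothing is computed, and \eqref{eq:main} is to be read as the unconditional hypothesis $\E[\Delta_{m_0}(w_{m_0})]\le V_{m_0}$ on the input.

Forming $\bar H$ costs $m_0\tau_{Hess}+\tau_{inv}$. The stage of size $n$ needs $\nabla R_n$ only at $x_0,\dots,x_{t_n-1}$, because its last matrix update is never used. It therefore costs $t_n(n\tau_{grad}+\tau_{prod})$. There are $q\le1+\log_2(N/m_0)$ stages, and their sizes add up to less than $2^qm_0+N$. This equals $2N$ if $N/m_0$ is a power of two, and is less than $3N$ in general. Both cost claims follow. \qed

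\section{Analysis of the exceptional event}

Here we prove Proposition~\ref{prop:trap}, using a smoothed hinge loss on which three BFGS steps return to their starting point. A rare initial run of samples is used in a similar way, against a stochastic Newton method, by Godichon-Baggioni and Tarrago \cite[Appendix~F]{gbt}. It suffices to take $d=1$. In higher dimension we add $\frac\mu2$ times the squares of the other coordinates, and the iterates stay on the first axis.

\paragraph{The problem} Fix a $C^\infty$ convex function $\phi$ with $\phi'=-8$ on $(-\infty,0]$ and $\phi'=0$ on $[1,\infty)$. Let $Z\in\{0,1\}$ with $\Prob(Z=1)=2/3$, and put
\[
f(w;z)=\mu\Bigl(\frac{w^2}2+z\,\phi(w)\Bigr)-b_z .
\]
The constants $b_z$ do not affect $w^*$, and we choose them so that $f(w^*;z)=0$. Assumption~\ref{as:1} holds with $\kappa=1+\max\phi''$. Assumption~\ref{as:2} holds once we fix $\mu$ with $2\sqrt\mu\ge\max|\phi'''|$. Writing $p_n=\frac1n\sum_{i\le n}z_i$, we have $R_n'(w)=\mu(w+p_n\phi'(w))$, and hence $R_n'(w^*)=\mu(p_n-\frac23)\phi'(w^*)$. Since $R_n(w^*)=R(w^*)=0$,
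\[
\E|R_n(w_n^*)-R(w^*)|=\E[\Delta_n(w^*)]\le\frac{\E[R_n'(w^*)^2]}{2\mu}\le32\mu\operatorname{Var}(p_n)\le\frac{8\mu}n .
\]
So Assumption~\ref{as:3} holds with $V_n=8\mu/n$.

\paragraph{The cycle} Suppose that $w_{m_0}=0$. Then $\bar H=1/\mu$, since $\phi''(0)=0$. In one dimension, \eqref{eq:bfgs} reads $H_{k+1}=s_k/y_k$. A stage that starts from $0$ and has $p=p_n\ge1/4$ therefore runs as follows:
\[
\begin{array}{c|cccc}
k&0&1&2&3\\\hline
x_k&0&8p&4p&0\\
R_n'(x_k)&-8\mu p&8\mu p&4\mu p&\\
H_k&1/\mu&1/(2\mu)&1/\mu&
\end{array}
\]
Let $\mathcal{W}$ be the event that $\sum_{i=m_0+1}^n(2z_i-1)\ge0$ for all $m_0<n\le N$. It is independent of the first $m_0$ samples. A simple random walk from $0$ that steps up with probability $2/3$ ever reaches $-1$ with probability $1/2$, so $\Prob(\mathcal{W})\ge1/2$. On $\mathcal{W}$, every stage has $p_n\ge(n-m_0)/(2n)\ge1/4$. Thus, on $\mathcal{W}\cap\{w_{m_0}=0\}$, the method outputs $w_N=0$, and
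\[
\Delta_N(w_N)\ge\frac{R_N'(0)^2}{2L}\ge\frac{2\mu}\kappa .
\]

\paragraph{Proof of (i)} With probability $3^{-m_0}$ the first $m_0$ samples are all zero, and then $w_{m_0}^*=0$. Hence $\E[\Delta_N(w_N)]\ge3^{-m_0}\mu/\kappa$ for every $N$, whereas $V_N\to0$.

\paragraph{Proof of (ii)} Using an independent coin, let $w_{m_0}=0$ with probability $1/(4m_0)$, and let $w_{m_0}=w_{m_0}^*$ otherwise. Since $\Delta_{m_0}(0)\le R_{m_0}'(0)^2/(2\mu)\le32\mu$, we have $\E[\Delta_{m_0}(w_{m_0})]\le V_{m_0}$. The event $\mathcal{W}\cap\{w_{m_0}=0\}$ has probability at least $1/(8m_0)$, so its intersection with $\mathcal{E}$ has probability at least $1/(16m_0)$. Therefore $\E[\Delta_N(w_N)\mid\mathcal{E}]\ge\mu/(8\kappa m_0)$, which exceeds $V_N=8\mu/N$ when $N>64\kappa m_0$. \qed

\end{document}
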